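# Classification Radius Cannot Be Traded Efficiently for Detection Radius, in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramèr (2022) showed that classifying adversarial examples at distance $\epsilon$ and detecting them at distance $2\epsilon$ are equivalent if running time is ignored. He asked whether the equivalence can be made efficient.

We determine which implications survive. Consider defenses that must be correct up to distance $a$, and either correct or rejecting up to distance $b$. On a binary task, their optimal risk is nondecreasing in $a$ and $b$ and is at most $1/2$. Assuming one-way functions, we prove that there is no other constraint: in *every* norm on $\mathbb R^n$, *every* such function on a grid of $n^{\Omega(1)}$ radii is, up to negligible error, the optimal risk of efficient defenses on some task. On the same task, an inefficient classifier is perfectly robust.

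In particular, the factor $2$ gained by rejecting inputs falls to $1+n^{-\Omega(1)}$, and to exactly $1$ in $\ell_\infty$. Our main tool is a code for arbitrary normed spaces that can be list decoded efficiently at nearly the optimal radius.

## 1. Introduction

A defense against adversarial examples can try to classify perturbed inputs, or settle for rejecting them. Tramèr (2022) related these goals by two reductions. A detector at radius $2\epsilon$ yields a classifier at radius $\epsilon$, and conversely. Both reductions search a ball around the input, and the main open problem of his paper is whether an efficient reduction exists.

Consider two hypothetical defenses for a binary task:

- defense A is a fast classifier with $100\%$ robust accuracy at $\ell_\infty$ radius $4/255$;
- defense B is a fast detector with $51\%$ robust accuracy at radius $5/255$. Its designer knows A and the data distribution, and has unlimited training time.

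*If A exists, must B exist?*

The request looks modest. Tramèr's reduction gives a slow detector with $100\%$ accuracy at radius $8/255$, and Chen et al. (2023) approximate its search by gradient descent with good empirical results.

*We show that B need not exist, and that no choice of norm repairs this.*

This is one case of a complete description. A defense has two radii: the distance up to which it corrects attacks, and the distance up to which it detects them. For unbounded defenses only the sum matters, as for error-correcting codes. We prove that for efficient defenses the optimal risk can be an arbitrary monotone function of the two radii (Theorem 2). So neither radius can be traded for the other. Moreover, a good classifier and a good detector for the same task cannot always be combined.

Computational hardness of robustness has been studied before. The search in the classifier-to-detector reduction is NP-hard (Katz et al., 2017; Marro & Lombardi, 2023), but that does not exclude a different efficient detector. Bubeck et al. (2019) and Degwekar et al. (2019) hide labels cryptographically and add a fragile feature that an attacker can erase. Garg et al. (2020) detect tampering with signatures. We borrow the fragile-feature template. A coarse separation in which detection is easy and classification is hard is already implicit in these works, since recognizing a codeword can be easier than decoding it. Undetectable backdoors (Goldwasser et al., 2022) and the attack–defense dichotomies of Gluch et al. (2025) are related in spirit, but do not compare the two radii. To our knowledge, the sharp separation from classification to detection, its validity in every norm, and the full description are new.

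The technical difficulty is sharpness. We need a feature that an attack of size $1$ erases completely, but that can be read efficiently after every slightly smaller attack. This is a list-decoding problem, and we solve it in every finite-dimensional normed space (Theorem 4).

## 2. Separations Between Efficient Classifiers and Detectors

### 2.1. Preliminaries

A task is a distribution over $(x,y)\in\mathbb R^n\times\{0,1\}$. A defense is a function $f:\mathbb R^n\to\{0,1,\bot\}$, where $\bot$ denotes rejection. Attacks are measured in a norm $\|\cdot\|$, and $|\cdot|_p$ is the $\ell_p$ norm. We assume $2^{-n}|z|_2\le\|z\|\le2^n|z|_2$. This holds for every $\ell_p$ norm, and for any norm after a linear change of coordinates.

All objects may depend on $n$, which is taken sufficiently large. A function is *efficient* if, on rational inputs, it has Boolean circuits of size polynomial in $n$ and the input length. One-way functions are assumed secure against such circuits. We write $\mathrm{negl}$ for a quantity $n^{-\omega(1)}$.

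**Definition 1** (Two-radius risk; Chen et al., 2023). For $0\le a\le b$, the defense $f$ *fails* on $(x,y)$ if

- $f(\hat x)\ne y$ for some $\hat x$ with $\|\hat x-x\|\le a$, or
- $f(\hat x)\notin\{y,\bot\}$ for some $\hat x$ with $\|\hat x-x\|\le b$.

The risk $R^{a,b}(f)$ is the probability that $f$ fails.

Thus $R^{a,a}$ is the usual robust risk, and $R^{0,b}$ is Tramèr's robust risk with detection. Without a limit on computation, a finite set of labeled points can be defended exactly when points with different labels are more than $a+b$ apart. This is the source of the factor $2$.

We use the commitment of Naor (1991). Fix a seed length $\kappa=n^{\Omega(1)}$. One-way functions give a pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ (Håstad et al., 1999). By counting, some $\omega\in\{0,1\}^{3\kappa}$ is not of the form $G(s)\oplus G(s')$. Set
$$\mathrm{Com}(y;s)=G(s)\oplus y\omega .$$
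This is *binding*: no string is a commitment to both bits. It is also *hiding*: for uniform $s$, efficient functions distinguish $\mathrm{Com}(0;s)$ from $\mathrm{Com}(1;s)$ with only negligible advantage. We say that $s$ *opens* $\mathrm{Com}(y;s)$ to $y$.

### 2.2. Every Monotone Risk Function Occurs

Let $k$ be the largest power of two with $k\le n^{1/500}$, and let
$$P=\{(a,b)\in\mathbb Z^2:0\le a\le b\le k\}.$$
Integer radii are only a choice of scale.

Decreasing either radius cannot increase a defense's risk, and one of the two constant defenses has risk at most $1/2$. Our main theorem says that these are the only constraints.

**Theorem 2** (Every monotone risk function occurs). *Assume one-way functions exist. For every norm and every $\rho:P\to[0,1/2]$ that is nondecreasing in each argument, there is a task such that:*

1. *an inefficient classifier has robust risk $0$ at radius $n$;*
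2. *for each $(a,b)\in P$, some efficient defense has $R^{a,b}\le\rho(a,b)+\mathrm{negl}$;*
3. *for each $(a,b)\in P$, every efficient defense has $R^{a,b}\ge\rho(a,b)-\mathrm{negl}$.*

*The task can be sampled efficiently given an oracle that approximates the norm. The defenses in item 2 need no oracle.*

We first present the mechanism in two familiar norms, where it gives better parameters. We then build the code needed for general norms, and prove Theorem 2 in Section 2.5.

### 2.3. Efficient Classification Does Not Imply Efficient Detection

**Theorem 3** (The factor 2 is lost in $\ell_\infty$ and $\ell_2$). *Assume one-way functions exist. In $\ell_\infty$, let $r<1$ be arbitrary. In $\ell_2$, let $r=1-n^{-1/2+\alpha}$ for a fixed $\alpha\in(0,1/2)$. There is an efficiently samplable task on which an efficient classifier has robust risk $0$ at radius $r$, while every efficient defense has $R^{0,1}\ge1/2-\mathrm{negl}$.*

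The construction uses unit vectors $c(s)$, $s\in\{0,1\}^\kappa$, with an efficient decoder that lists all $s$ whose codeword is within distance $r$ of its input.

- Draw $y$ and $s$ uniformly.
- Output the label $y$ and the input $x=\big(y\,c(s),\ 5n\,\mathrm{Com}(y;s)\big)$, padded with zeros.

Only class $1$ carries an opening of its commitment. Once that opening is erased, the input looks like a clean input of class $0$.

*Proof of Theorem 3.* The classifier recovers the commitment by rounding, and list decodes the first block. It outputs $1$ exactly when a listed string opens the commitment to $1$. Decoding makes it correct on class $1$, and binding makes it correct on class $0$.

Now let $f$ be efficient, and put $\hat x=(0,\ 5n\,\mathrm{Com}(y;s))$. If $y=0$, then $\hat x=x$, so $f$ fails unless $f(\hat x)=0$. If $y=1$, then $\|\hat x-x\|=1$, so $f$ fails if $f(\hat x)=0$. By hiding,
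$$R^{0,1}(f)\ge\tfrac12\Pr[f(\hat x)\ne0\mid y=0]+\tfrac12\Pr[f(\hat x)=0\mid y=1]\ge\tfrac12-\mathrm{negl}.$$

It remains to give the codes. In $\ell_\infty$, take $\kappa=\lfloor n/4\rfloor$ and $c(s)_i=2s_i-1$, and decode by taking signs.

In $\ell_2$, take $\kappa=\lfloor n^{\alpha/2}\rfloor$, and let $q$ be the largest power of four with $q^2\le n/2$. Put $\eta=4\kappa/q$, so that $r\le1-\eta$. Let $p_s\in\mathbb F_q[X]$ have coefficient vector $s$. Let $c(s)\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of $p_s$.

We use the weighted decoder of Guruswami & Sudan (1999). Given nonnegative integer weights $w_i$ on $\mathbb F_q^2$, it lists all polynomials of degree at most $\kappa$ whose graph has weight greater than $(\kappa\sum_iw_i^2)^{1/2}$. Its running time is polynomial in $q$ and $\sum_iw_i$.

Suppose $|z-c(s)|_2\le1-\eta$. Then $\eta\le|z|_2\le2$, and
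$$2\langle z,c(s)\rangle\ge|z|_2^2+\eta\ge2\sqrt\eta\,|z|_2 .$$
With $w_i=\lfloor q^2\max(z_i,0)\rfloor$, the graph of $p_s$ therefore has weight at least
$$2\sqrt\kappa\,q^2|z|_2-q>\sqrt\kappa\,q^2|z|_2\ge\Big(\kappa\sum_iw_i^2\Big)^{1/2}.$$
So $s$ is listed. The decoder returns an empty list when $|z|_2>2$, which keeps the weights polynomial. ∎

### 2.4. List Decoding in Every Norm

A general norm has no distinguished coordinates. The proportional Dvoretzky–Rogers factorization supplies some (Bourgain & Szarek, 1988; see Youssef, 2014, Theorem 3.1). It gives an absolute constant $K$, an integer $m\ge n/2$, a linear map $T:\mathbb R^n\to\mathbb R^m$ and vectors $v_1,\dots,v_m$ with
$$Tv_i=e_i,\qquad\|v_i\|\le K,\qquad|Tz|_2\le\|z\|\quad\text{for all }z.\tag{1}$$
At the cost of doubling $K$, we may take the entries to be rationals of polynomial length. To do so, round $T$ and $V=(v_1,\dots,v_m)$, replace $T$ by $(TV)^{-1}T$, and rescale.

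Let $\mathbb F$ be the field with $t=k^{12}$ elements. Index $k^{432}$ of the $m$ coordinates by $\mathbb F^{36}$ and call them the *code coordinates*. More than $4k^3$ coordinates remain.

**Theorem 4** (List decoding in any norm). *There are rational vectors $c(s)$ with $\|c(s)\|\le1$, for $s\in\{0,1\}^k$, and an efficient decoder $\mathrm{Dec}$ such that:*

1. *$s\in\mathrm{Dec}(z)$ whenever $\|z-c(s)\|\le1-1/k$;*
2. *if $\|w\|\le k^3-2k$ and $s\notin\mathrm{Dec}(w)$, then $s\in\mathrm{Dec}(w+r\,c(s)+\delta)$ whenever $1\le r\le k$ and $\|\delta\|\le r-1$.*

*The list $\mathrm{Dec}(z)$ has at most $k^{35}$ elements and depends only on the code coordinates of $Tz$. The map $c$ is efficient given a norm oracle.*

Radius $1$ is impossible, because the origin is within distance $1$ of every codeword. Item 2 will let us superimpose many codewords.

We associate a set of coordinates with each message, and recover the message from the large coordinates of $Tz$. This plan is familiar from sparse recovery (Ngo et al., 2012). The sets come from the codes of Parvaresh & Vardy (2005), and the next proof follows Guruswami et al. (2009).

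**Lemma 5.** *There are efficiently computable sets $S(s)\subset\mathbb F^{36}$, each with one element for every value of the first coordinate, with the following property. If $|H|<k^{35}$, then at most $k^{35}$ strings $s$ satisfy $|S(s)\cap H|\ge35k^2$, and they can be listed efficiently.*

*Proof.* Fix an irreducible $E\in\mathbb F[X]$ of degree $k$. Let $p_s$ have coefficient vector $s$, and put $p_{s,j}=p_s^{\,k^j}\bmod E$. Define
$$S(s)=\{(\xi,p_{s,0}(\xi),\dots,p_{s,34}(\xi)):\xi\in\mathbb F\}.$$
Since $|H|<k^{35}$, linear algebra gives a nonzero $Q(Y_0,\dots,Y_{34})$, of degree less than $k$ in each variable, that vanishes on the last 35 coordinates of every point of $H$.

The univariate polynomial $Q(p_{s,0},\dots,p_{s,34})$ has degree less than $35k^2$. So it is zero if $|S(s)\cap H|\ge35k^2$. In that case $p_s$, viewed in the field $\mathbb F[X]/(E)$, is a root of $Q(Z,Z^k,\dots,Z^{k^{34}})$. This polynomial is nonzero and has degree less than $k^{35}$. Its roots can be found in polynomial time in characteristic two (Berlekamp, 1970), and then checked individually. ∎

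The new step is to choose $c(s)$ so that every attack slightly smaller than $1$ leaves many large coordinates in $S(s)$. We use a dichotomy in the spirit of Figiel et al. (1977). Either a random sign pattern has large norm, and then changing a few entries barely shortens it, or it has large dual norm, and then it certifies many large coordinates directly.

**Lemma 6.** *There are vectors $c(s)$ with $\|c(s)\|\le1$, efficiently computable with a norm oracle, such that every $z$ with $\|z-c(s)\|\le1-1/k$ has $|(Tz)_i|\ge k^{-14}$ for at least $k^3$ indices $i\in S(s)$.*

*Proof.* Identify $S=S(s)$ with $\mathbb F$ through the first coordinate. On $\mathbb R^{\mathbb F}$, define the quotient norm
$$N_s(u)=\min\{\|w\|:(Tw)_S=u\}.$$
By (1), $N_s(u)\le K|u|_1$.

*Choosing signs.* Let $U$ be the set of integer vectors with at most $k^3$ nonzero entries, each of magnitude at most $2(Kt+1)$. Then $|U|\le\exp(O(k^3\log k))$. We claim that some $\sigma\in\{\pm1\}^{\mathbb F}$ satisfies
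$$N_s(\sigma-u)\ge N_s(\sigma)-k^8/2\qquad\text{for all }s\text{ and all }u\in U.\tag{2}$$

Fix $s$ and $u$, and draw $\sigma$ uniformly. The variable $N_s(\sigma-u)-N_s(\sigma)$ has nonnegative mean, because $N_s(\sigma-u)+N_s(-\sigma-u)\ge2N_s(\sigma)$. Flipping one sign changes it by at most $4K$. By the bounded differences inequality (McDiarmid, 1989), it is below $-k^8/2$ with probability at most
$$\exp\left(-\frac{2(k^8/2)^2}{16K^2t}\right)=\exp\left(-\frac{k^4}{32K^2}\right).$$
A union bound over the $2^k|U|$ pairs proves the claim. Fix this $\sigma$.

*Choosing the codeword.* Find $w$ and a rational $\nu$ with
$$(Tw)_S=\sigma,\qquad\|w\|\le\nu\le N_s(\sigma)+1.$$
In particular $\nu\le Kt+1$. Let $\varphi(z)=\langle\sigma,(Tz)_S\rangle$, with dual norm $\|\varphi\|_*$.

- If $\nu\ge k^9$, set $c(s)=w/\nu$.
- Otherwise, choose $c(s)$ in the unit ball with $\varphi(c(s))\ge(1-\frac1{2k})\|\varphi\|_*$.

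Both optimization problems are convex. The ellipsoid method solves them to this accuracy from a norm oracle, with rational outputs of polynomial length (Grötschel et al., 1988).

*Correctness.* Suppose that $\|z-c(s)\|\le1-1/k$, but fewer than $k^3$ indices of $S$ are *large*, meaning that $|(Tz)_i|\ge k^{-14}$. Note that $|Tz|_2\le\|z\|\le2$.

If $\nu\ge k^9$, form $u$ from $\nu(Tz)_S$ by rounding toward zero at the large indices and setting all other entries to zero. Then $u\in U$ and $|\nu(Tz)_S-u|_1\le k^3+\nu/k^2$. By (2),
$$\nu\|c(s)-z\|\ge N_s\big(\sigma-\nu(Tz)_S\big)\ge\nu-1-k^8/2-K(k^3+\nu/k^2).$$
Dividing by $\nu$ gives $\|c(s)-z\|\ge1-\frac1{2k}-O(k^{-2})>1-\frac1k$, a contradiction.

If $\nu<k^9$, then $\varphi(w)=t$ gives $\|\varphi\|_*\ge t/\nu>k^3$. Hence
$$\varphi(z)\ge\varphi(c(s))-(1-1/k)\|\varphi\|_*>k^2/2.$$
But the large indices contribute at most $2k^{3/2}$ to $\varphi(z)$, by Cauchy–Schwarz, and the others contribute at most $tk^{-14}=k^{-2}$. This is again a contradiction. ∎

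*Proof of Theorem 4.* Let $H(z)$ be the set of code coordinates with $|(Tz)_i|\ge k^{-14}/2$. Define
$$\mathrm{Dec}(z)=\{s:|S(s)\cap H(z)|\ge35k^2\}$$
if $|H(z)|<k^{35}$, and let the list be empty otherwise. Lemma 5 gives the size bound and efficiency.

If $\|z\|\le k^3$, then (1) gives $|H(z)|\le4k^{34}<k^{35}$. This covers every vector decoded in items 1 and 2. Item 1 now follows from Lemma 6.

For item 2, we have $\|\delta/r\|\le1-1/k$. By Lemma 6, $T(r\,c(s)+\delta)$ has magnitude at least $k^{-14}$ at $k^3$ indices of $S(s)$. Fewer than $35k^2$ of these lie in $H(w)$, since $s\notin\mathrm{Dec}(w)$. The rest lie in $H(w+r\,c(s)+\delta)$, and there are at least $k^3-35k^2\ge35k^2$ of them. ∎

### 2.5. From Codes to Arbitrary Risk Functions

We split the label into shares, with one share for each pair $(i,j)\in P$. The opening of that share is embedded with amplitude $i$ if the share is $0$, and with amplitude $j$ if it is $1$. The share then obstructs exactly those efficient defenses with $a\ge i$ and $b\ge j$.

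A sample is drawn as follows, with commitments of seed length $k$.

- Draw $\tau$ uniformly from the multiples of $2^{-k}$ in $[0,1)$. Call $g\in P$ *active* if $\tau<2\rho(g)$.
- Draw independent uniform bits $y_*$ and $(y_g)_{g\in P}$, and independent uniform seeds $(s_g)_{g\in P}$. The label is
$$y=y_*\oplus\bigoplus_{g\text{ active}}y_g .$$
- Let $\pi$ be the bit string consisting of $\tau$, $y_*$ and all $\mathrm{Com}(y_g;s_g)$. It has fewer than $4k^3$ bits, which we index by non-code coordinates.
- For $g=(i,j)$, put $r_g=i$ if $y_g=0$, and $r_g=j$ if $y_g=1$. The input is
$$x=5n\sum_\ell\pi_\ell v_\ell+\sum_{g\in P}r_g\,c(s_g).$$

*Proof of Theorem 2.* The sampling claim follows from Theorem 4. Since $|P|\le k^2-2$, the second sum in $x$, and each of its partial sums, has norm at most $k^3-2k$.

*Item 1.* If $\|\hat x-x\|\le n$, then (1) gives $|(T\hat x)_\ell-5n\pi_\ell|\le k^3+n\le2n$. Rounding therefore recovers $\pi$. By binding, exhaustive search recovers every $y_g$, and hence $y$.

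*Item 2.* Fix $(a,b)$. On input $\hat x$, the defense recovers $\pi$ by rounding. If $\tau<2\rho(a,b)$, it outputs $0$. Otherwise it computes $\mathrm{Dec}(\hat x)$ and treats each active $g=(i,j)$ as follows:

- if a listed string opens the commitment of $g$, it takes the opened bit as the share;
- if none does and $j>b$, it takes $0$ as the share;
- if none does and $j\le b$, it rejects the input.

Unless it rejects, it outputs the XOR of $y_*$ and these shares.

The event $\tau<2\rho(a,b)$ has probability at most $2\rho(a,b)+2^{-k}$. The label is uniform given $\tau$, so this case contributes at most $\rho(a,b)+\mathrm{negl}$ to the risk.

For the other case, put $w_g=\sum_{h\ne g}r_h\,c(s_h)$. This vector is independent of $s_g$. So, except with probability $k^2\cdot k^{35}2^{-k}$, we have $s_g\notin\mathrm{Dec}(w_g)$ for every $g$. Assume this holds. The first sum in $x$ does not affect the code coordinates of $Tx$. Theorem 4 then shows, simultaneously for all $\hat x$, that
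$$s_g\in\mathrm{Dec}(\hat x)\quad\text{whenever}\quad\|\hat x-x\|\le r_g-1.\tag{3}$$

Let $\|\hat x-x\|\le b$, and let $g=(i,j)$ be active. Any opened bit is correct by binding. Since $2\rho(g)>\tau\ge2\rho(a,b)$, monotonicity leaves two possibilities.

- *$j>b$.* If $y_g=1$, then $r_g\ge b+1$, and (3) supplies the opening. So the share is always correct.
- *$j\le b$ and $i>a$.* The defense obtains the correct share or rejects. If $\|\hat x-x\|\le a$, then $r_g\ge i\ge a+1$, and (3) supplies the opening.

Thus the defense outputs $y$ up to distance $a$, and $y$ or $\bot$ up to distance $b$.

*Item 3.* Let $f$ be efficient and put $g=(a,b)$. This pair is active with probability at least $2\rho(a,b)$. Condition on any values of all variables other than $(y_g,s_g)$ for which $g$ is active. Then $y=p\oplus y_g$ for a fixed bit $p$. Consider the attack
$$\hat x=x-r_g\,c(s_g).$$
If $y_g=0$, it has size at most $a$, so $f$ fails unless $f(\hat x)=p$. If $y_g=1$, it has size at most $b$, so $f$ fails if $f(\hat x)=p$.

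Under our conditioning, $\hat x$ is an affine function of $\mathrm{Com}(y_g;s_g)$ with fixed rational coefficients of polynomial length. The test "$f(\hat x)=p$" is therefore an efficient function of this commitment. As in Theorem 3, hiding shows that $f$ fails with conditional probability at least $1/2-\mathrm{negl}$. The bound is uniform over conditionings, since the worst one for each $n$ can be built into the circuit. Averaging gives $R^{a,b}(f)\ge\rho(a,b)-\mathrm{negl}$. ∎

## 3. What Can Efficient Reductions Still Achieve?

### 3.1. Interpreting the Separations

Table 1 lists four instances of Theorem 2. In each, an unbounded defense has zero risk at every pair of radii in $P$.

**Table 1.** Consequences in every norm, with $\rho=0$ outside the stated set.

| $\rho(a,b)=1/2$ when | Efficiently achievable | No efficient defense beats chance |
|---|---|---|
| $b=k$ | classification at radius $k-1$ | detection at radius $k$ |
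| $a\ge1$ | detection at radius $k$ | classification at radius $1$ |
| $a>a_0$ or $b>b_0$ | the pair $(a_0,b_0)$ | any pair with either radius larger |
| $a\ge1$ and $b>r$ | classification at $r$, and separately detection at $k$ | the pair $(1,r+1)$ |

These bounds concern the existence of a defense. They apply to reductions that inspect weights, retrain, or use unlimited data and training time.

They do not vindicate the empirical detectors that Tramèr questioned, since our tasks are artificial. They show that transferring a robustness claim between efficient classifiers and efficient detectors requires an assumption about the data.

The cryptographic assumption is necessary for separations of this form. In Theorem 3, the attacked inputs of the two classes are efficiently samplable, statistically far apart, and computationally indistinguishable. Any such pair of distributions yields a one-way function (Goldreich, 1990).

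### 3.2. The Optimal Black-Box Gain

Some slack in Theorem 2 is unavoidable. Say that an oracle algorithm $A$ has *gain* $\gamma$ if the following holds whenever a classifier $f$ equals $y$ on the unit ball around $x$. We have $A^f(x)=y$, and $A^f(\hat x)\in\{y,\bot\}$ for each $\hat x$ with $\|\hat x-x\|\le\gamma$. A randomized algorithm must meet each requirement with probability at least $2/3$. Tramèr's reduction has gain $2$.

**Theorem 7** (Optimal black-box gain). *In every norm, an algorithm making $q$ queries has gain at most $(3q)^{1/n}$. In $\ell_2$, for every $1\le d\le n$ and $B=\lceil n/d\rceil$, a deterministic algorithm with at most $1+B3^d$ queries has gain $1+1/(8B)$. Hence the optimal gain in $\ell_2$ with polynomially many queries is $1+\Theta(\log n/n)$.*

*Proof.* The first claim is a standard hidden-ball argument. Let $f$ be the indicator of the unit ball, so that $A^f(0)=1$ with probability at least $2/3$. Draw $x$ uniformly from the ball of radius $\gamma$, and let $f_x$ be $f$ changed to $0$ on the unit ball around $x$. Then $A^{f_x}(0)=1$ with probability at most $1/3$. Each query in the run on $f$ lands in the changed ball with probability at most $\gamma^{-n}$. Therefore $q\gamma^{-n}\ge1/3$.

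For the second claim, split the coordinates into $B$ blocks of size at most $d$. In each block, take a $1$-net of the unit sphere with at most $3^d$ points. Put $\beta=1/(2\sqrt B)$. Query $\hat x$ and every $\hat x+\beta u$, for $u$ in these nets. Return the common answer if there is one, and reject otherwise.

The clean input is labeled correctly because $\beta<1$. Let $R=|x-\hat x|_2\le1+\beta^2/2$. If $R\le1$, the query at $\hat x$ returns $y$. Otherwise, some block of $x-\hat x$ has length at least $R/\sqrt B$, so some net point has $\langle x-\hat x,u\rangle\ge\beta R$. Then
$$|x-\hat x-\beta u|_2^2\le R^2-2\beta^2R+\beta^2\le1-\tfrac34\beta^4 .$$
This query returns $y$, so the output is $y$ or $\bot$. The slack allows the queries to be rounded to rationals. Taking $d=\lceil\log n\rceil$ gives the last claim. ∎

In particular, Theorem 2 becomes false in $\ell_2$ if the number of radii is raised to a sufficiently large multiple of $n/\log n$. Its polynomial resolution is thus optimal up to the value of the exponent.

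## 4. Extensions and Open Problems

We have not optimized the exponent $1/500$. In $\ell_2$, the best gain of a reduction that is not black-box lies between $1+\Omega(\log n/n)$ and $1+n^{-1/2+o(1)}$. Better efficiently decodable spherical codes would narrow this gap through the construction of Theorem 3.

Our attacks are small compared with the diameter of the data. It would be interesting to prove Theorem 2 in every norm with the two quantities comparable.

Finally, it remains open which properties of natural data permit an efficient reduction. Theorem 2 shows that neither the choice of norm nor a large distance between the classes suffices.

## 5. Conclusion

With unlimited computation, classification radius and detection radius can be exchanged one for one. For efficient defenses, and assuming one-way functions, the optimal risk can be any monotone function of the two radii, at inverse-polynomial resolution and in every norm. This answers Tramèr's question negatively in both directions.
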